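# Dimension Reduction for Surfaces: Tight Fréchet Lower Bounds for Piecewise Affine Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebbens, Lu and Munteanu showed that a linear map to $O(\varepsilon^{-2}(\gamma+\log(nm)))$ dimensions preserves, up to $(1\pm\varepsilon)$, the Fréchet distances among $n$ piecewise linear $\gamma$-dimensional surfaces with $m$ pieces. We prove a matching lower bound for small $\varepsilon$ whenever $n\ge3$ and $n(\gamma+m)\ge\gamma\varepsilon^{-9}$. It holds for every map that is affine on each piece, even if the map is chosen after seeing the input. For surfaces with convex cells, both conditions are necessary, except that the exponent $9$ might be lowered as far as $2$. Under the usual oriented Fréchet distance, $\varepsilon^{-4}$ single-piece surfaces already force the term $\gamma/\varepsilon^2$, although their Hausdorff distances can be preserved exactly in a dimension independent of $\gamma$. Finally, five curves with $m\ge\varepsilon^{-7}$ edges can require $\Omega(\varepsilon^{-2}\log m)$ dimensions even under arbitrary nonlinear maps of their vertices.

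## 1 Introduction

This paper asks how far the dimension of polygonal curves and piecewise linear surfaces can be reduced if their Fréchet distances are to be preserved.

For point sets the question is settled. The Johnson–Lindenstrauss (JL) lemma [10] embeds $n$ points in $O(\varepsilon^{-2}\log n)$ dimensions, and no map does better unless $\varepsilon$ is very small in terms of $n$ [3, 12]. Ebbens, Lu and Munteanu [7] extended the upper bound to $n$ surfaces of dimension $\gamma$ with $m$ pieces each. Their target dimension is $O(\varepsilon^{-2}(\gamma+\log(nm)))$.

Points are constant surfaces, so the term $\log n$ is needed. There is reason to doubt the other two terms. They are the price of preserving the distance between every two points on the surfaces, by a map that never looks at its input. The task itself asks only for $\binom n2$ numbers. For two surfaces, the single distance can be repaired by rescaling, and neither $\varepsilon$ nor $m$ matters. One might expect similar savings for any small number of surfaces.

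We show that these savings disappear with the third surface. Below we state the results, review earlier work and outline the techniques. The proofs follow, first for curves and then for surfaces.

### 1.1 Results

Our surfaces are affine on each of at most $m$ convex cells of the parameter domain. Their *pieces* are the images of the cells, and may overlap or be degenerate. The Fréchet distance is taken over orientation-preserving homeomorphisms. An *$\varepsilon$-embedding* of a family of surfaces preserves their pairwise Fréchet distances up to a factor $(1\pm\varepsilon)$. Details are in Section 2. Throughout, $c,\varepsilon_0>0$ are small absolute constants.

**Theorem 1.** *Let $0<\varepsilon\le\varepsilon_0$, and let $\gamma,m\ge1$ and $n\ge3$ be integers with $n(\gamma+m)\ge\gamma\varepsilon^{-9}$. For some $d$ there are $n$ surfaces $[0,1]^\gamma\to\mathbb R^d$ with at most $m$ pieces each, such that every $\varepsilon$-embedding $f:\mathbb R^d\to\mathbb R^t$ that is affine on each piece has*
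$$t\ge c\,\varepsilon^{-2}(\gamma+\log(nm)).$$

This covers all linear maps, so the bound of [7] is optimal in this range. If orientation-reversing homeomorphisms are also admitted, the theorem remains true for $m\ge6$; see Section 5.

For curves we can allow more. A *vertex map* is an arbitrary function on the points that occur as vertices, after which the edges are redrawn as straight segments.

**Theorem 2.** *Let $0<\varepsilon\le\varepsilon_0$ and $m\ge\varepsilon^{-7}$. There are five polygonal curves with at most $m$ edges each, such that every vertex map to $\mathbb R^t$ that is an $\varepsilon$-embedding has $t\ge c\,\varepsilon^{-2}\log m$.*

The following elementary upper bounds mark the limits of Theorem 1.

**Proposition 3.** *For any $n$ surfaces of dimension $\gamma$ with at most $m$ convex cells each, there are linear maps to $\mathbb R^t$ that exactly preserve*

1. *the Fréchet distance, with $t\le2\gamma+1$, if $n=2$;*
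2. *all Fréchet distances, with $t\le n(\gamma+m)$;*
3. *all Hausdorff distances, with $t\le\binom n2m$.*

By Items 1 and 2, Theorem 1 needs $n\ge3$ and $n(\gamma+m)=\Omega(\gamma\varepsilon^{-2})$. By Item 3, it fails for the Hausdorff distance: fix $\varepsilon$, $m$ and $n\ge\varepsilon^{-9}$, and let $\gamma$ grow.

### 1.2 Related work

**Upper bounds for curves and surfaces.** Driemel and Krivošija [6] analyzed projections of curves onto random lines. Meintrup, Munteanu and Rohde [13] reached dimension $O(\varepsilon^{-2}\log(nm))$ with an additive error, which Psarros and Rohde [16] removed. The extension to surfaces and to other distance measures is due to [7]. Data-dependent maps that are linear only on parts of the input appear in the terminal embeddings of [14]. We know of no earlier lower bound for data-dependent $\varepsilon$-embeddings of surfaces that yields the term $\gamma/\varepsilon^2$.

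**Lower bounds for points and subspaces.** Larsen and Nelson [12] proved that the JL lemma is optimal by counting configurations. Alon and Klartag [3] gave the additive version that we use, and Jain [9] matched their bound for very small $\varepsilon$. Nelson and Nguyễn [15] showed that oblivious embeddings of a $\gamma$-dimensional subspace need $\Omega(\gamma/\varepsilon^2)$ rows. For data-dependent linear maps on about $\varepsilon^{-2}$ orthogonal subspaces, the same order follows from the Welch bound for subspaces; see [5]. Iwen, Schmidt and Tavakoli [8] treat nonlinear embeddings of manifolds, without the factor $\varepsilon^{-2}$. All these lower bounds assume that distances between points are preserved, which an $\varepsilon$-embedding of surfaces does not promise.

### 1.3 Technical overview

**Warm up: three curves.** The distance from a curve to the origin is a maximum of norms. Preserving it therefore bounds the expansion of many vectors at once. To bound their contraction we need a minimum. We run a centrally symmetric loop through the vectors and compare one lap with two. Every matching contains an antipodal pair, so the distance is about the diameter. However, the shorter curve may wait at any vertex while the longer one completes its extra lap. A single contracted vertex thus decreases the distance.

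**From cubes to the nuclear norm.** A net of a $\gamma$-dimensional sphere is too large for such a loop. We test a cube instead. Its $2^\gamma$ vertices must not expand, and its $\gamma$ axes must not contract. Using Krivine's rounding [11], we deduce that the map is nearly isometric on the cube in the nuclear norm.

**Incompressible subspaces.** This guarantee is too weak for the Welch bound. For large $k$, many $k$-dimensional coordinate subspaces of $\mathbb R^{O(k/\varepsilon)}$ can pairwise share only $\varepsilon k$ axes, and so look orthogonal in the nuclear norm. Following the counting strategy of [12], we therefore store a random sign matrix in the inner products between the subspaces. An embedding would approximate this matrix by a matrix of low rank plus a matrix whose blocks have low rank. We exclude this by counting sign patterns, as in Alon, Frankl and Rödl [2].

**Few pieces.** The loop needs more than $\gamma$ edges. With many surfaces available, we replace it by comparing each cube with its mirror image. A degree argument shows that this one distance tests all $\gamma$ axes.

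## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and the nuclear norm $\|\cdot\|_*$ is the sum of the singular values. We always assume $0<\varepsilon\le\varepsilon_0$ and $t\ge1$. All implied constants are absolute.

**Curves and surfaces.** A *surface* is a continuous map $\sigma:[0,1]^\gamma\to\mathbb R^d$ together with a subdivision of the domain into full-dimensional convex polytopes, its *cells*, on each of which $\sigma$ is affine. This is a special case of the definition in [7], which also permits non-convex pieces.

By rescaling, any axis-parallel box can serve as the domain. We often write its points as $(s,u)$, where $s$ is the *time* and $u\in[-1,1]^{\gamma-1}$. A polygonal curve is regarded as a surface that ignores $u$, so its pieces are its edges. Two surfaces can be concatenated in time if the first ends as the second begins. An *excursion* is a surface that is identically $0$ at its first and last time.

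**Distances and embeddings.** As in [4] and [7, Section 4.2], the Fréchet distance is
$$d_F(\sigma,\tau)=\inf_h\max_r\|\sigma(h(r))-\tau(r)\|,$$
where $h$ ranges over the orientation-preserving homeomorphisms between the domains.

We call $f:\mathbb R^d\to\mathbb R^t$ *piecewise affine* for a family of surfaces if it is affine on each of their pieces, and we set $f(\sigma)=f\circ\sigma$. For a vertex map $f$ and a curve $\sigma=(v_0,\dots,v_m)$, we set $f(\sigma)=(f(v_0),\dots,f(v_m))$. In both cases $f$ is an *$\varepsilon$-embedding* if all $\sigma,\tau$ in the family satisfy
$$(1-\varepsilon)\,d_F(\sigma,\tau)\le d_F(f(\sigma),f(\tau))\le(1+\varepsilon)\,d_F(\sigma,\tau).$$
We always translate so that $f(0)=0$. The constant surface at the origin is denoted by $o$. Clearly
$$d_F(o,\sigma)=\max_r\|\sigma(r)\|.\tag{1}$$

**Tools.** We use the following known results.

**Theorem 4** (Alon and Klartag [3, Corollary 2.1]). *Let $N^{-0.49}\le\eta\le0.1$. There are points $x_1,\dots,x_N$ in the unit ball of $\mathbb R^N$ with the following property. If $y_1,\dots,y_N\in\mathbb R^t$ satisfy $\big|\|y_i-y_j\|^2-\|x_i-x_j\|^2\big|\le\eta$ for all $i,j$, then $t=\Omega(\eta^{-2}\log N)$.*

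**Theorem 5** (Warren [18]; see [1] for this form). *Any $M$ real polynomials of degree at most $2$ in $v\le M$ variables have at most $(16eM/v)^v$ sign patterns in $\{-1,0,1\}^M$.*

**Theorem 6** (see [17, Theorem 4.4.5]). *There is a constant $C_0\ge1$ such that, for every $D$, at least half of the matrices $B\in\{\pm1\}^{D\times D}$ satisfy $\|B\|\le C_0\sqrt D$.*

## 3 Fréchet distance between curves

### 3.1 Three curves

We state the loop construction for every $\gamma$, since Section 4 uses it again.

**Lemma 7.** *Let $X$ be a non-empty finite set of unit vectors in $\mathbb R^d$, $d\ge2$. There is a set $Z=-Z\supseteq X$ of $O(|X|/\sqrt\varepsilon)$ unit vectors with the following property. For every excursion $\xi$ in the unit ball of $\mathbb R^d$ there are surfaces $\sigma,\tau$ in $\mathbb R^{d+1}$, each consisting of $\xi$ followed by $O(|X|/\sqrt\varepsilon)$ edges, such that every $\varepsilon$-embedding $f$ of $\{o,\sigma,\tau\}$ satisfies:*

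1. *$f(\xi)$ lies in the ball of radius $1+\varepsilon$ about $0$;*
2. *for each $z\in Z$ there is $z^*\in Z$ with $\|f(z/4)-f(z^*/4)\|\ge(1-2\varepsilon)/2$.*

*Here $f$ may be piecewise affine or, if $\gamma=1$, a vertex map.*

*Proof.* Fix $z_0\in X$. Walk along shortest great-circle arcs from $z_0$ through all of $X$ to $-z_0$. Subdivide each arc into arcs of length at most $\sqrt\varepsilon$, replace these by chords, and append the negative of the resulting path. We obtain a closed polygon $\omega$ with $O(|X|/\sqrt\varepsilon)$ edges. Let $Z$ be its vertex set. We parameterize $\omega$ with period $1$ so that
$$\omega(0)=z_0,\qquad \omega(\phi+\tfrac12)=-\omega(\phi),\qquad 1-\varepsilon\le\|\omega(\phi)\|\le1 .$$

Put $b=z_0/4+e_{d+1}/2$. The surface $\sigma$ consists of $\xi$, the path $(0,z_0,b,z_0/4)$, and one lap of $\omega/4$. The surface $\tau$ is $\sigma$ followed by a second lap. Since $\max\|\sigma\|=1$, Item 1 follows from (1).

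We claim that
$$d_F(\sigma,\tau)\ge(1-\varepsilon)/2.\tag{2}$$
Suppose that a homeomorphism $h$, of either orientation, has $\|\sigma(h(r))-\tau(r)\|<(1-\varepsilon)/2$ for all $r$. Let $\Omega$ be the part of the domain of $\tau$ from its visit to $b$ onwards. Let $s_0$ be the time at which $\sigma$ visits $z_0$ on the connecting path.

On $\Omega$ we have $\langle\tau,z_0\rangle\le1/4$, so no point of $h(\Omega)$ has time $s_0$. Until time $s_0$, the surface $\sigma$ stays in $\mathbb R^d$, which has distance $1/2$ from $b$. Hence some point of $h(\Omega)$ has time greater than $s_0$. Since $h(\Omega)$ is connected, all of its points do.

Let $\phi_\sigma\in[0,1]$ and $\phi_\tau\in[0,2]$ be the loop parameters of the two surfaces, extended by $0$ to all times before the loop. The continuous function $\phi_\tau(r)-\phi_\sigma(h(r))$ is at most $0$ at the beginning of $\Omega$ and at least $1$ at its end. It therefore equals $1/2$ at some $r\in\Omega$. There are two cases.

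- If $\phi_\sigma(h(r))>0$, then $\sigma(h(r))$ and $\tau(r)$ are antipodal points of $\omega/4$. Their distance is at least $(1-\varepsilon)/2$.
- Otherwise $\tau(r)=-z_0/4$, and $\sigma(h(r))$ lies on the path $(z_0,b,z_0/4)$. Then $\langle\sigma(h(r)),z_0\rangle\ge1/4$, so the distance is at least $1/2$.

Both cases contradict the choice of $h$, which proves (2).

Now fix $z\in Z$. Traverse $f(\sigma)$ and $f(\tau)$ identically until the loop vertex $f(z/4)$. Let $f(\sigma)$ wait there while $f(\tau)$ runs one full lap, and then finish identically. This traversal is approximated arbitrarily well by homeomorphisms $(s,u)\mapsto(\theta(s),u)$ with $\theta$ increasing. As the edges remain straight,
$$\max_{z'\in Z}\|f(z/4)-f(z'/4)\|\ge d_F(f(\sigma),f(\tau))\ge(1-\varepsilon)^2/2 .$$
This gives Item 2. ∎

**Corollary 8.** *Given $X$ and $\xi$ as above, there are surfaces $\sigma,\tau$, each consisting of $\xi$ followed by $O(|X|/\sqrt\varepsilon)$ edges, such that the following holds. Every piecewise affine $\varepsilon$-embedding $f$ of $\{o,\sigma,\tau\}$ maps $\xi$ into the ball of radius $1+\varepsilon$, and for all $x\in X$ and $\lambda\in[0,1]$,*
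$$f(\lambda x)=\lambda f(x),\qquad 1-5\varepsilon\le\|f(x)\|\le1+\varepsilon .$$

*Proof.* Append to $\xi$ the paths $(0,z,0)$ for all $z\in Z$, and apply Lemma 7 to this longer excursion. Each segment $[0,z]$ is a piece, so $f(\lambda z)=\lambda f(z)$. Item 1 gives $\|f(z)\|\le1+\varepsilon$. Item 2 then gives $\|f(z)\|\ge2(1-2\varepsilon)-\|f(z^*)\|\ge1-5\varepsilon$. ∎

**Proposition 9.** *Let $x_1,\dots,x_N$ be points in the unit ball of $\mathbb R^d$, $d\ge2$. For every $\gamma\ge1$ there are three surfaces with $O(N^2/\sqrt\varepsilon)$ pieces, such that each of their piecewise affine $\varepsilon$-embeddings preserves all distances $\|x_i-x_j\|$ up to a factor $(1\pm5\varepsilon)$.*

*Proof.* We may assume that the points are not all equal. Let $X$ consist of the vectors $x_{ij}=(x_i-x_j)/\|x_i-x_j\|$ for $x_i\ne x_j$. Let $\xi$ be a polygonal excursion in the unit ball with $O(N^2)$ edges, among them all segments $[x_i,-x_j]$ with $i,j\in[N]$. Apply Corollary 8.

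The edge $[x_j,-x_j]$ gives $f(-x_j)=-f(x_j)$. The edge $[x_i,-x_j]$ then gives
$$f(x_i)-f(x_j)=2f\Big(\frac{x_i-x_j}2\Big)=\|x_i-x_j\|\,f(x_{ij}),$$
and $\|f(x_{ij})\|$ lies between $1-5\varepsilon$ and $1+\varepsilon$. ∎

### 3.2 Arbitrary vertex maps

The last proof relies on edges that cross, and a vertex map may pull them apart. We compensate with two more curves, which force the map to be almost non-expanding.

*Proof of Theorem 2.* Let $N=\lfloor m^{1/3}\rfloor$, and let $x_1,\dots,x_N$ be points in the unit ball of $\mathbb R^N$, to be chosen at the end. Write $x_i=\|x_i\|\hat x_i$ with unit vectors $\hat x_i$. Let $Z$ be the set that Lemma 7 provides for $X=\{\hat x_1,\dots,\hat x_N\}$.

**The curves.** For distinct $z,z'\in Z$, divide the segment $[z/4,z'/4]$ into $\lceil\|z-z'\|/\varepsilon\rceil$ equal steps. Let $(p_j,q_j)$, $j\in[J]$, list all these steps. Each has length at most $\varepsilon/4$, and $J=O(N^2/\varepsilon^2)$. Let $\xi=(0,p_1,q_1,\dots,p_J,q_J,0)$, and take $\sigma,\tau$ from Lemma 7. For a point $a$ of norm $10$, put
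$$\kappa=(a,p_1,a,p_2,\dots,a,p_J,a),\qquad\kappa'=(a,q_1,a,q_2,\dots,a,q_J,a).$$
The five curves are $o,\sigma,\tau,\kappa,\kappa'$. Each has $O(N^2/\varepsilon^2)=O(m^{20/21})$ edges, which is at most $m$ for small $\varepsilon_0$. Let the vertex map $f$ be an $\varepsilon$-embedding of them, and put $g(z)=4f(z/4)$ for $z\in Z$.

**Dilation.** By Lemma 7, all $f(p_j)$ and $f(q_j)$ have norm at most $2$. Since $d_F(o,\kappa)=10$, it follows from (1) that $\|f(a)\|\ge9$. Since $d_F(\kappa,\kappa')\le\varepsilon/4$, some increasing homeomorphism matches $f(\kappa)$ and $f(\kappa')$ within distance $\rho=(1+2\varepsilon)\varepsilon/4$.

By convexity, the times at which $f(\kappa')$ has norm at most $3$ form exactly $J$ intervals, one around each vertex $f(q_j)$. The vertices $f(p_j)$ are matched into these intervals, and the visits to $f(a)$ between them are not. By monotonicity, $f(p_j)$ is matched into the $j$-th interval. It thus lies within $\rho$ of the segment $[f(a),f(q_j)]$. The same holds with $p_j$ and $q_j$ exchanged.

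Put $v=f(p_j)-f(a)$ and $w=f(q_j)-f(a)$. By symmetry assume $\|v\|\ge\|w\|$, and note that $\|w\|\ge7$. Choose $\lambda\in[0,1]$ with $\|v-\lambda w\|\le\rho$. Then $(1-\lambda)\|w\|\le\rho$, so $\lambda\ge1-\varepsilon$. Moreover,
$$\rho^2\ge\|v-\lambda w\|^2=\lambda\|v-w\|^2+(1-\lambda)\big(\|v\|^2-\lambda\|w\|^2\big)\ge\lambda\|v-w\|^2 .$$
Hence $\|f(p_j)-f(q_j)\|\le(1+4\varepsilon)\varepsilon/4$. Summing over the steps of one segment gives $\|g(z)-g(z')\|\le(1+4\varepsilon)(\|z-z'\|+\varepsilon)$. Therefore
$$\|g(z)-g(z')\|^2\le\|z-z'\|^2+O(\varepsilon)\qquad\text{for all }z,z'\in Z.\tag{3}$$

**Contraction.** By Lemma 7, each $z\in Z$ has a partner $z^*$ with $\|g(z)-g(z^*)\|^2\ge4-O(\varepsilon)$. By (3), $\|z+z^*\|^2=4-\|z-z^*\|^2=O(\varepsilon)$.

The squared sides of any quadrilateral $x,y,x^*,y^*$ sum to
$$\|x-x^*\|^2+\|y-y^*\|^2+\|x+x^*-y-y^*\|^2 .$$
For $x,y\in Z$ and their partners, this sum is at most $8+O(\varepsilon)$. For their images under $g$, it is at least $8-O(\varepsilon)$. By (3), no squared side grows by more than $O(\varepsilon)$, so none shrinks by more than $O(\varepsilon)$. Thus $g$ preserves all squared distances in $Z$ up to $O(\varepsilon)$.

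**Conclusion.** Let $G(z)=(g(z)-g(-z))/2$. For $x,y\in Z$,
$$8\langle G(x),G(y)\rangle=\|g(x)-g(-y)\|^2+\|g(-x)-g(y)\|^2-\|g(x)-g(y)\|^2-\|g(-x)-g(-y)\|^2 .$$
Hence $\langle G(x),G(y)\rangle=\langle x,y\rangle\pm O(\varepsilon)$. The points $y_i=\|x_i\|\,G(\hat x_i)\in\mathbb R^t$ therefore reproduce all $\|x_i-x_j\|^2$ up to $C_1\varepsilon$, for an absolute constant $C_1\ge1$.

Now choose the $x_i$ by Theorem 4 with $\eta=C_1\varepsilon$. This is allowed because $N\ge\varepsilon^{-7/3}/2$. We obtain $t=\Omega(\varepsilon^{-2}\log N)=\Omega(\varepsilon^{-2}\log m)$. ∎

## 4 Fréchet distance between piecewise linear surfaces

We turn to the term $\gamma/\varepsilon^2$. We first construct a family of cubes that cannot be compressed, and then realize it by surfaces in two ways.

### 4.1 Incompressible cubes

**Lemma 10.** *There is a constant $0<c_0<1$ such that, for all $K,k\ge1$, there are matrices $U_1,\dots,U_K,V_1,\dots,V_K\in\mathbb R^{2Kk\times k}$, each with orthonormal columns, with the following property. If $L_1,\dots,L_K,M_1,\dots,M_K\in\mathbb R^{t\times k}$ satisfy*
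$$\|L_i^\top M_j-U_i^\top V_j\|_*\le c_0k/\sqrt K\qquad\text{for all }i,j\in[K],$$
*then $t>Kk/200$.*

*Proof.* Put $D=Kk$, $\beta=1/200$ and $c_0=\beta/C_0$. We may assume $D\ge200$, since otherwise the conclusion is trivial. We divide each $D\times D$ matrix into $K^2$ blocks of size $k\times k$.

Let $\mathcal F$ be the set of matrices $Y+Y'$, where $Y$ has rank at most $\beta D$ and every block of $Y'$ has rank at most $\beta k$. Factor $Y$ and the blocks of $Y'$. This parameterizes the entries of $Y+Y'$ by quadratic polynomials in
$$v=2D\lfloor\beta D\rfloor+2K^2k\lfloor\beta k\rfloor\le4\beta D^2$$
variables. The bound in Theorem 5 increases with $v$, so $\mathcal F$ has at most $(4e/\beta)^{4\beta D^2}$ sign patterns.

Call $B\in\{\pm1\}^{D\times D}$ *compressible* if it differs from one of these patterns in at most $\beta D^2$ entries. Each pattern accounts for at most $\sum_{j\le\beta D^2}\binom{D^2}j2^j\le(2e/\beta)^{\beta D^2}$ such matrices. Their total number is thus at most $(800e)^{D^2/40}<2^{D^2/2}$. By Theorem 6, there is a sign matrix $B$ with $\|B\|\le C_0\sqrt D$ that is not compressible.

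Let $H=B/(C_0\sqrt D)$, and define
$$(U_1\cdots U_K)=\begin{pmatrix}I\\0\end{pmatrix},\qquad (V_1\cdots V_K)=\begin{pmatrix}H\\(I-H^\top H)^{1/2}\end{pmatrix}.$$
Both matrices have orthonormal columns, and $U_i^\top V_j$ is block $(i,j)$ of $H$.

Suppose that $L_i,M_j$ satisfy the hypothesis with $t\le\beta D$. The matrix $Y$ with blocks $C_0\sqrt D\,L_i^\top M_j$ has rank at most $t$. Every block of $B-Y$ has nuclear norm at most $\beta k^{3/2}$, so at most $\beta k$ of its singular values exceed $\sqrt k$. Collect the corresponding terms of the singular value decompositions, block by block, in a matrix $Y'$. Then $Y+Y'\in\mathcal F$.

In each block, the squares of the remaining singular values sum to at most $\sqrt k\cdot\beta k^{3/2}=\beta k^2$. Hence $\|B-Y-Y'\|_F^2\le\beta D^2$. Every entry in which $B$ differs from the sign of $Y+Y'$ contributes at least $1$ to the left-hand side. So $B$ is compressible, a contradiction. ∎

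The next lemma obtains a bound on the nuclear norm from one-sided tests on a cube. The use of the entrywise sine is due to Krivine [11].

**Lemma 11.** *Let $A$ be a symmetric $p\times p$ matrix. Suppose that $A_{ll}\ge-\eta$ for all $l$, and that $x^\top Ax\le\eta p$ for all $x\in\{\pm1\}^p$. Then $\|A\|_*\le16\eta p$.*

*Proof.* Averaging over $x$ gives $\operatorname{tr}A\le\eta p$. With the first hypothesis, this yields $\sum_l|A_{ll}|\le3\eta p$.

Let $Q$ be symmetric with zero diagonal and $\|Q\|\le1$. Each entrywise power of $Q$ is a submatrix of a Kronecker power of $Q$, and so has norm at most $1$. By the power series of the sine, the matrix $\big(\sin(Q_{ll'}/2)\big)_{l,l'}$ has norm at most $\sinh(1/2)<1$. Adding $I$ to it gives a covariance matrix $\Sigma$ with unit diagonal.

Let $x$ be the vector of signs of a centered Gaussian vector with covariance $\Sigma$. The classical identity $\mathbb E[x_lx_{l'}]=\frac2\pi\arcsin\Sigma_{ll'}$ gives $\mathbb E[xx^\top]=I+Q/\pi$. Consequently,
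$$\operatorname{tr}(AQ)=\pi\big(\mathbb E[x^\top Ax]-\operatorname{tr}A\big)\le2\pi\eta p .$$

Finally, $\|A\|_*=\operatorname{tr}(AQ_0)$ for some symmetric $Q_0$ with $\|Q_0\|\le1$. The diagonal of $Q_0$ contributes at most $3\eta p$. Its off-diagonal part has norm at most $2$ and contributes at most $4\pi\eta p$. ∎

**Lemma 12.** *Let $k\ge1$ and $2k\le p\le4k$. For some $d$ there is a set $\mathcal C$ of at most $\varepsilon^{-4}/10$ matrices in $\mathbb R^{d\times p}$, each with orthonormal columns, with the following property. For each $T\in\mathcal C$, let $S_T$ be a linear map from the column space of $T$ to $\mathbb R^t$. Suppose that*

1. *any two of these maps agree where both are defined;*
2. *$\|S_TTx\|\le(1+\varepsilon)\sqrt p$ for all $x\in\{\pm1\}^p$;*
3. *$\|S_Tb\|\ge1-5\varepsilon$ for every column $b$ of $T$.*

*Then $t=\Omega(k/\varepsilon^2)$.*

*Proof.* Let $K=\lfloor(c_0/(640\varepsilon))^2\rfloor$, which is at least $2$ for small $\varepsilon_0$. Take $U_i,V_j$ from Lemma 10. For each $(i,j)$, choose $T_{ij}\in\mathbb R^{2Kk\times p}$ with orthonormal columns whose span contains the columns of $U_i$ and $V_j$. These $K^2\le\varepsilon^{-4}/10$ matrices form $\mathcal C$.

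By Item 1, $L_i=S_{T_{ij}}U_i$ does not depend on $j$, and $M_j=S_{T_{ij}}V_j$ does not depend on $i$. Fix $T=T_{ij}$, and let $A=(S_TT)^\top(S_TT)-I$. By Items 2 and 3, Lemma 11 applies with $\eta=10\varepsilon$. Since $U_i=TT^\top U_i$ and $V_j=TT^\top V_j$,
$$\|L_i^\top M_j-U_i^\top V_j\|_*=\|(T^\top U_i)^\top A\,(T^\top V_j)\|_*\le\|A\|_*\le640\varepsilon k\le c_0k/\sqrt K .$$
Lemma 10 gives $t>Kk/200$. ∎

### 4.2 Two hard families

In this subsection $\gamma\ge3$ and $k=\lfloor(\gamma-1)/2\rfloor$, so that $2k\le\gamma-1$ and $\gamma\le4k$.

**Proposition 13.** *There are at most $\varepsilon^{-4}$ surfaces with one piece each, such that each of their piecewise affine $\varepsilon$-embeddings has $t=\Omega(\gamma/\varepsilon^2)$.*

*Proof.* Take $\mathcal C$ from Lemma 12 with $p=\gamma$. Let $R_l$ be the reflection that negates the $l$-th coordinate. The family consists of $o$ and, for each $T\in\mathcal C$, the two surfaces
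$$\chi_T(r)=Tr,\qquad\chi'_T(r)=TR_1r,\qquad r\in[-1,1]^\gamma .$$

We first show that $d_F(\chi'_T,\chi_T)\ge2$. Otherwise there is an orientation-preserving $h$ with $\|R_1h(r)-r\|<2$ for all $r$. If $r$ is on the boundary of the cube, then so is $R_1h(r)$. Both points then have norm at least $1$, so the segment between them misses the origin. By homotopy invariance, $R_1h$ and the identity have the same Brouwer degree at $0$. But these degrees are $-1$ and $1$.

Now let $f$ be a piecewise affine $\varepsilon$-embedding. On the cube $T[-1,1]^\gamma$ it coincides with a linear map $S_T$. Each cube contains a neighborhood of $0$ in its span, which gives Item 1 of Lemma 12. Item 2 follows from (1) and $d_F(o,\chi_T)=\sqrt\gamma$.

For Item 3, let $b_l$ be the $l$-th column of $T$. The orientation-preserving homeomorphism $R_1R_l$ matches $Tr$ with $TR_lr$. Hence
$$2\|S_Tb_l\|\ge d_F(f(\chi'_T),f(\chi_T))\ge2(1-\varepsilon).$$
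The claim follows from Lemma 12. ∎

To place all cubes on a single surface, we must unfold each of them from a point with few cells. We do so one coordinate at a time, using
$$\operatorname{clip}(y,\lambda)=\operatorname{sign}(y)\min\{|y|,\max\{\lambda,0\}\}.$$

**Proposition 14.** *There are three surfaces with $O(\gamma\varepsilon^{-4.5})$ pieces, such that each of their piecewise affine $\varepsilon$-embeddings has $t=\Omega(\gamma/\varepsilon^2)$.*

*Proof.* Take $\mathcal C$ from Lemma 12 with $p=\gamma-1$. For $T\in\mathcal C$ with columns $b_1,\dots,b_p$, consider the continuous map
$$(s,u)\mapsto\frac1{\sqrt p}\sum_{l=1}^p\operatorname{clip}(u_l,\,s-l+1)\,b_l,\qquad(s,u)\in[0,p]\times[-1,1]^p .$$
It vanishes at $s=0$ and stays in the unit ball. On the slab $l-1\le s\le l$, the terms before the $l$-th are linear and those after it vanish. The $l$-th term is affine on each of the three convex parts into which the hyperplanes $u_l=\pm(s-l+1)$ cut the slab. The middle part of the last slab maps onto the whole cube $p^{-1/2}T[-1,1]^p$.

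Following this map by its time reversal gives an excursion with $6p$ cells that has the cube as a piece. Let $\xi$ be the concatenation of these excursions over all $T\in\mathcal C$, and let $X$ be the set of all columns. Corollary 8 yields three surfaces with $O(p|\mathcal C|/\sqrt\varepsilon)=O(\gamma\varepsilon^{-4.5})$ pieces.

As before, a piecewise affine $\varepsilon$-embedding $f$ coincides on each cube with a linear map $S_T$, and these maps satisfy Item 1 of Lemma 12. Item 2 holds because $f(\xi)$ lies in the ball of radius $1+\varepsilon$. For a column $b$ of $T$, Corollary 8 gives $S_Tb=\sqrt p\,f(b/\sqrt p)=f(b)$ and $\|f(b)\|\ge1-5\varepsilon$. This is Item 3. ∎

### 4.3 The lower bound

*Proof of Theorem 1.* It suffices to give one family that forces $t=\Omega(\varepsilon^{-2}\log(nm))$ and, for $\gamma\ge3$, one that forces $t=\Omega(\gamma/\varepsilon^2)$. We then take the family with the larger bound and pad it with copies of its members.

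For the first bound, $\gamma+m\le2\gamma m$ implies $nm\ge\varepsilon^{-9}/2$. Let $N=\lceil(nm)^{1/4}\rceil$, so that $N\ge\varepsilon^{-9/4}/2$. Take the points of Theorem 4 with $\eta=40\varepsilon$. If $n\ge N$, we use them as constant surfaces. Otherwise $m>(nm)^{3/4}\ge(N/2)^3$. For small $\varepsilon_0$ this exceeds the $O(N^2/\sqrt\varepsilon)$ pieces needed in Proposition 9, and we use its three surfaces. In either case an $\varepsilon$-embedding multiplies the distances between the points by factors in $[1-5\varepsilon,1+\varepsilon]$, as the proof of Proposition 9 shows. It thus changes squared distances by at most $40\varepsilon$, and so $t=\Omega(\varepsilon^{-2}\log(nm))$.

For the second bound, we use Proposition 13 if $n\ge\varepsilon^{-4}$. Otherwise $\gamma+m>\gamma\varepsilon^{-5}$. Then $m\ge\gamma\varepsilon^{-5}/2$, and Proposition 14 applies for small $\varepsilon_0$. ∎

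## 5 Further Considerations

**Where fewer dimensions suffice.** We now prove the upper bounds stated in the introduction.

*Proof of Proposition 3.* For Item 1, the differences between points of the two surfaces lie in finitely many linear subspaces of dimension at most $2\gamma+1$. A generic linear map to $\mathbb R^{2\gamma+1}$ is injective on each of them, so it changes their norms by bounded factors. The new Fréchet distance therefore vanishes exactly when the old one does, and rescaling makes the two equal.

For Item 2, order the cells of a surface so that each one after the first shares a $(\gamma-1)$-dimensional set with an earlier cell. The affine maps of these two cells agree on a hyperplane. Each new cell thus raises the dimension of the affine hull of the image by at most one. The linear span of a surface has dimension at most $\gamma+m$, and we project orthogonally onto the sum of these spans.

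For Item 3, consider a pair of surfaces with Hausdorff distance $\Delta>0$. Choose a point $x$ on one of them at distance $\Delta$ from the other. For each piece $P$ of the other surface, let $\nu_P$ be the unit vector from $x$ towards its nearest point in $P$. By convexity, $\langle y-x,\nu_P\rangle\ge\Delta$ for all $y\in P$. Project orthogonally onto the span of the at most $\binom n2m$ vectors $\nu_P$ obtained from all pairs. These inequalities survive, so no Hausdorff distance decreases. None increases, since the projection is $1$-Lipschitz. ∎

**Unoriented Fréchet distance.** Suppose that $d_F$ is defined using all homeomorphisms. We show that Theorem 1 still holds if $m\ge6$. Inequality (2) was proved for both orientations, so only Proposition 13 needs a replacement.

Take $\mathcal C$ with $p=\gamma-1$, and let $b_0=e_{d+1}$. For $T\in\mathcal C$ with columns $b_1,\dots,b_p$, define on $[-3,3]\times[-1,1]^p$
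$$\psi(s,u)=sb_0+\operatorname{clip}(u_1,|s|)\,b_1+\sum_{l\ge2}u_lb_l .$$
Let $\psi'$ be the same map with the coefficient of $b_1$ multiplied by $\operatorname{sign}(s)$. Both have six cells and take values in the same $\gamma$-dimensional space. Both keep the boundary at distance at least $1$ from $2b_0$ and from $-2b_0$. Their degrees at these two points are $(1,1)$ and $(1,-1)$, respectively. A homeomorphism multiplies both degrees by the same sign, so the homotopy argument of Proposition 13 gives $d_F(\psi',\psi)\ge2$.

Fix $l\ge2$ and a small $\delta>0$. Consider a homeomorphism that keeps $s$ fixed, is the identity for $s\ge\delta$, and negates $u_1$ and $u_l$ for $s\le0$. In between, it moves the $(u_1,u_l)$-square by an isotopy from the half turn to the identity. For a linear map $S$, it matches $S\psi'$ with $S\psi$ within $2\|Sb_l\|+2\delta\|Sb_1\|$. Hence $d_F(S\psi',S\psi)\le2\|Sb_l\|$. A second pair, with $b_1$ and $b_2$ exchanged, tests $b_1$.

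The new family consists of $o$ and, for each $T$, these two pairs, the cube $(s,u)\mapsto Tu$, and the box $(s,u)\mapsto sb_0+Tu$. The box is a single piece containing the other five surfaces, so a piecewise affine map is linear on them. There are at most $6|\mathcal C|+1\le\varepsilon^{-4}$ surfaces, and Lemma 12 applies as before.

**Limitations.** Our lower bounds concern one map applied to all surfaces, without subdividing their pieces. Some restriction is unavoidable, since the distances among any three surfaces are realized by three points in the plane. The hard surfaces overlap and have degenerate pieces. We use the overlaps to tie together the affine maps on different pieces.

## 6 Conclusion

For the Fréchet distance and piecewise affine maps, no term of the bound $O(\varepsilon^{-2}(\gamma+\log(nm)))$ from [7] can be improved once $n\ge3$ and $n(\gamma+m)\ge\gamma\varepsilon^{-9}$. Adapting the map to the input gains at most a constant factor in the worst case. We leave open the optimal dimension when $n(\gamma+m)$ lies between $\gamma\varepsilon^{-2}$ and $\gamma\varepsilon^{-9}$, and whether three or four curves suffice in Theorem 2.

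## References

[1] N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, Elsevier, 1995.

[2] N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[3] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017. arXiv:1610.00239.

[4] H. Alt and M. Buchin. Can we compute the similarity between surfaces? *Discrete Comput. Geom.* 43, 2010.

[5] R. Calderbank, A. Thompson and Y. Xie. On block coherence of frames. arXiv:1307.7544.

[6] A. Driemel and A. Krivošija. Probabilistic embeddings of the Fréchet distance. *WAOA*, 2018. arXiv:1808.01983.

[7] M. Ebbens, J. Lu and A. Munteanu. Dimension reduction for curves: simplified and generalized. *ESA*, 2026. arXiv:2607.03112.

[8] M. Iwen, B. Schmidt and A. Tavakoli. Lower bounds on the low-distortion embedding dimension of submanifolds of $\mathbb R^n$. arXiv:2105.13512.

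[9] V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782.

[10] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[11] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31, 1979.

[12] K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017. arXiv:1609.02094.

[13] S. Meintrup, A. Munteanu and D. Rohde. Random projections and sampling algorithms for clustering of high-dimensional polygonal curves. *NeurIPS*, 2019.

[14] A. Munteanu, M. Russo, D. Saulpic and C. Schwiegelshohn. Terminal dimension reduction for time series with applications. arXiv:2607.09490.

[15] J. Nelson and H. L. Nguyễn. Lower bounds for oblivious subspace embeddings. *ICALP*, 2014. arXiv:1308.3280.

[16] I. Psarros and D. Rohde. Random projections for curves in high dimensions. *SoCG*, 2023. arXiv:2207.07442.

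[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
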